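# Computer Methods for Sampling a Word of Bernoulli Trials: Optimal Orders for Machines without Multiplication

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

A word of $w$ bits is to be filled with exactly independent Bernoulli trials of fixed probability $p$. Words of fair random bits are available, and the preparation of constants is not charged. The count-ones method of Ahrens and Dieter, carried out in place, takes an expected number of instructions of order $\log w$. This order is shown to be optimal if only bitwise logical instructions are used. With shifts the optimal order is $\log\log w$. With shifts, additions and subtractions it is $\log^* w$, the iterated logarithm. The upper bounds hold for every fixed $p$. The lower bounds hold for almost all $p$ and for all rational $p$ whose denominator is not a power of two. The results are asymptotic, and multiplication is excluded.

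*Key words and phrases:* Random numbers, Bernoulli trials, count-ones method, word operations, lower bounds.

Ein Wort von $w$ Bits soll mit unabhängigen Bernoulli-Versuchen fester Wahrscheinlichkeit $p$ gefüllt werden; Konstanten dürfen vorab berechnet werden. Die optimale mittlere Befehlszahl hat die Ordnung $\log w$ bei logischen Befehlen, $\log\log w$ bei Hinzunahme von Verschiebungen und $\log^* w$ bei weiterer Hinzunahme von Addition und Subtraktion. Die unteren Schranken gelten für fast alle und für alle nicht-dyadischen rationalen $p$.

## 1. Introduction

The subject of this article is the number of instructions needed for one computer word of Bernoulli trials. The question comes from Section 6 of Ahrens-Dieter [1]. Their count-ones Algorithm BC lets each bit of a random string stand for one trial. Every binary digit of $p$ settles about half of the open trials, so that $w$ trials take about $\log w$ rounds. BC retains only the number of successes, and this number can now be sampled in bounded expected time by rejection (Devroye [7]). The problem studied here is the one which remains: to deliver the trials themselves, as is required in multispin simulations [13].

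The following conventions are used.

1. Words have $w$ bits, numbered from the lowest. Machine $M_1$ can load a constant, generate a word of independent fair bits, apply a bitwise logical operation to two words, and branch on whether a word is zero. $M_2$ can also shift a word up or down by any constant amount. $M_3$ can in addition add and subtract modulo $2^w$.
2. A *method* is a tree of instructions, possibly infinite, which may depend on $p$ and $w$. It is *exact* if it delivers $w$ independent bits, each equal to 1 with probability $p$. The infimum of the expected number of instructions over the exact methods on $M_i$ is $K_i(p,w)$.
3. Logarithms are binary, and $\log^* w$ is the number of logarithms needed to bring $w$ down to 1 or less.

**Theorem:** *For every fixed $p\in(0,1)$, as $w\to\infty$,*

$$K_1=O(\log w),\qquad K_2=O(\log\log w),\qquad K_3=O(\log^* w).$$

*All three orders are best possible for almost every $p$, and for every rational $p$ whose denominator is not a power of two.*

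For the remaining rational $p$ a bounded number of instructions is obviously enough.

The earlier word methods known to the author need order $\log w$ for general $p$. This includes the hybrid method of Watanabe et al. [13], which treats the leading digits of $p$ in parallel and then corrects single bits. Champion, shelat and Ullman [5] study the related problem of approximate sampling by Boolean circuits. $M_3$ is essentially the broadword model of Knuth [9]. Lower bounds for *computing* functions on it are found there and in Brodnik, Miltersen and Munro [4]. The lower bounds for $M_1$ and $M_2$ adapt the dyadic-probability argument of Viola [12] and Kane, Ostuni and Wu [8]. That argument fails for $M_3$, where a carry can make one bit depend on a whole word.

Section 2 states the count-ones method for words. Section 3 introduces a parity correction which leads to the order $\log\log w$. In Section 4 such corrections are guessed at random and verified by a carry, which gives $\log^* w$. Section 5 contains the lower bounds.

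## 2. Logical Instructions

Let $p=0.p_1p_2\ldots$ in binary. If the open trials of BC are kept in their places, one obtains

**Algorithm WL** (*Count-Ones in Place*)

1. Set $x\leftarrow0$ and $i\leftarrow0$, and fill the word $o$ with ones.
2. Increase $i$ by 1 and generate $u$. If $p_i=1$ set $x\leftarrow x\vee(o\wedge u)$.
3. Set $o\leftarrow o\wedge\neg u$. If $o\ne0$ go to 2, otherwise deliver $x$.

A position receives the digit $p_i$ with probability $2^{-i}$, and the expected number of rounds is $\log w+O(1)$. Hence $K_1=O(\log w)$.

From now on a bit $y$ is also regarded as the *sign* $(-1)^y$. The target signs have mean $1-2p$. They can be made from signs which are nearly fair.

**Lemma 2.1:** *Let $\kappa=2^{-h}$, $|\beta|\le1-\kappa$ and $A\ge1$. There is an $\varepsilon\in[0,2^{-A})$ such that $O(A+h)$ instructions of $M_1$ turn a sign of mean $\varepsilon$ into one of mean $\beta$. This works independently in all positions at once, and $\beta$ may depend on the position.*

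*Proof:* Round $(1+\beta-\kappa)/2$ down to a multiple $\xi$ of $\kappa2^{-A-1}$. Then $0\le\xi\le1-\kappa$. Let $U\in[0,1)$ have $A+h+1$ random binary digits. Keep the given sign if $U<\kappa$, take $+1$ if $\kappa\le U<\kappa+\xi$, and take $-1$ otherwise. The mean is $\kappa\varepsilon+2\xi+\kappa-1$, which equals $\beta$ for an $\varepsilon$ in the stated range. The comparisons are done digit by digit, with one word for each digit. ∎

## 3. Shifts

For a vector $Y$ of signs let $Y^S$ be the product of its coordinates in the set $S$. The moments $E\,Y^S$ determine the distribution. In particular, the signs are independent with means $\varepsilon_z$ exactly if $E\,Y^S=\varepsilon^S=\prod_{z\in S}\varepsilon_z$ for all $S$. The following device, which occurs in Alon, Goldreich and Mansour [2], changes one moment at a time.

**Lemma 3.1:** *Let $X$ be a vector of independent fair signs, $S\neq\emptyset$, and $\sigma$ a sign independent of $X$. Obtain $Y$ by inverting one specified coordinate in $S$ if $X^S\ne\sigma$. Then $E\,Y^S=E\,\sigma$, and $E\,Y^U=0$ for all other nonempty $U$.*

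*Proof:* Given $\sigma$, the vector $Y$ is uniform on $\{y:y^S=\sigma\}$. Every product $y^U$ with $U\ne\emptyset,S$ has average zero on this set. ∎

Suppose that eight signs of common mean $\varepsilon<2^{-9}$ are wanted. Take four independent auxiliary signs $Z,Z_0,Z_1,Z_2$ with means

$$256\varepsilon,\quad\varepsilon,\quad\varepsilon^2,\quad\varepsilon^4. \tag{3.1}$$

Choose $S$ uniformly from the 256 subsets. If it is empty, deliver $X$. Otherwise count its elements, write $|S|-1=d_0+2d_1+4d_2$ in binary, and apply Lemma 3.1 with

$$\sigma=Z\,Z_0^{d_0}Z_1^{d_1}Z_2^{d_2}. \tag{3.2}$$

Then $E\,Y^U=\varepsilon^{|U|}$ for all $U$. The means (3.1) lie in $[0,1/2]$, so Lemma 2.1 reduces them to means below $2^{-9}$ again. Thus eight nearly fair signs are made exactly from four.

To iterate this within a word, let $J$ be least with $2^J\ge2\log w$. Use the lowest $8^J\lfloor w/8^J\rfloor$ positions. Let $P_j$ consist of those whose lowest $j$ octal digits are all less than 4. A *block* of $P_j$ is a set of eight positions which differ only in the digit of $8^j$. Its four members in $P_{j+1}$ hold the auxiliary signs. By induction the mean required at $z\in P_j$ depends only on $z\bmod 8^j$, so it is constant on each block.

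**Algorithm WS** (*Parity Method*)

1. Produce the signs on $P_J$ by comparing random numbers with their probabilities, $2^J$ digits at a time, until no tie remains.
2. For $j=J-1,\ldots,0$ convert the signs on $P_{j+1}$ to the means (3.1), and apply (3.2) in all blocks of $P_j$.
3. Convert the signs on $P_0$ to the mean $1-2p$ by Lemma 2.1, and deliver them.

In Step 1 each $z\in P_J$ keeps its digits in the positions $z+4\sum_{h\in H}8^h$, where $H\subset\{0,\ldots,J-1\}$. These sets of positions are disjoint. The flags "less" and "equal" are merged in $J$ stages by the shifts $4\cdot8^h$. A further pass is needed with probability at most $1/w$.

Each stage of Step 2 evaluates a fixed Boolean function of bits at the distances $i8^j$, $|i|<8$. It therefore takes a bounded number of shifts and logical instructions. Two runs fill the word, and $K_2=O(\log\log w)$ follows.

## 4. Additions

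Much larger blocks would give a faster reduction, but their ones cannot be counted so cheaply. However, a sign of very small mean needs a correction only very rarely. One can therefore afford to *guess* the whole calculation and to use it only when the guess happens to be right.

Let the lower part of a word be cut into *fields* of $F$ bits. A *task* $(F,C,A)$ asks for independent signs in the lowest $C$ positions of every field. Their prescribed means $\varepsilon_1,\ldots,\varepsilon_C\in[0,2^{-A})$ are the same in all fields.

**Lemma 4.1:** *There is an absolute integer $\gamma\ge1$ with the following property. Let $m\geq1$,*

$$(2Cm)^\gamma\le A\le A',\qquad 4A'^2\le F,$$

*and let the number of fields be a multiple of $2^m$. Then every task $(F,C,A)$ can be solved by one solution of a task*

$$\big(2^mF,\ (2C+1)(m+1),\ A'\big),$$

*followed by an absolutely bounded number of instructions of $M_3$.*

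*Proof:* Collect the fields in groups of $N=2^m$. Different groups will use independent random bits. Number the fields of one group upwards from 1 to $N$. The sign $c$ of field $i$ is the point $(i,c)$, and $c$ is its *class*.

**(a) An expansion of the moments.** Put $\delta=2^{-A}$. Expansion in base $2^A$ gives, for every $q\ge1$,

$$\varepsilon_c=\sum_{d=1}^{q-1}e_{c,d}\,\delta^d+r_{c,q}\,\delta^q. \tag{4.1}$$

Here $e_{c,d}$ and $r_{c,q}$ lie in $[0,1)$, and $e_{c,d}$ is a multiple of $\delta$. For $d<2N$ let $d^*$ be the largest power of two not exceeding $d$. The number $e_{c,d}$ is said to be *stored* in the fields $i\equiv d\pmod{d^*}$. Each field stores $C(m+1)$ numbers. Let $q(i)$ be the least power of two greater than $i$.

Let $S$ be a set of points whose highest occupied field is $b$. Its points are treated as jobs of a server who walks downwards from $b$. In field $i$ the server does three things.

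- The points of $S$ in this field are added to the queue.
- If no job is in progress, a waiting job of least class $c$ is started, and a duration $d\in\{1,\ldots,q(i)\}$ is chosen for it. This selects the term with $\delta^d$ in (4.1), for $q=q(i)$.
- One unit of work is done on the job in progress.

The walk ends after the first field $a$ which leaves no work, or after field $a=1$.

Every visited field is charged a factor $\delta$. A job with $d<q(i)$ is charged $e_{c,d}$ in the first of its fields which stores this number. Such a field exists because $d^*\le\min(d,i)$.

If work remains after field 1, there is a closing factor $\delta^\rho\, r\prod_c\varepsilon_c^{n_c}$. Here $\rho<2N$ is the remaining duration of the job in progress, or 0 if there is none, and $n_c\le N$ is the number of waiting jobs of class $c$. The factor $r$ is $r_{c,d}$ if the job in progress has the maximal duration $d=q(i)$, and is 1 otherwise. Note that a job of maximal duration is always unfinished, since $q(i)>i$.

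By the binary expansions of $\rho$ and the $n_c$, the closing factor is a product of distinct entries of the list

$$\delta^{2^h},\qquad \varepsilon_c^{2^h},\qquad r_{c,2^{h+1}}\qquad(0\le h\le m,\ 1\le c\le C). \tag{4.2}$$

Split each entry as $\beta'+\beta''$, where $\beta'$ is a multiple of $2^{-A'}$ and $0\le\beta''<2^{-A'}$. For each entry that occurs, one of the two summands is chosen.

A *plan* on $[a,b]$ consists of the part of $S$ in these fields together with all the choices. Its *weight* is the product of the factors charged, with the chosen summands in the closing factor. If $S_{<a}$ denotes the part of $S$ below field $a$, then

$$\sum_{\text{plans for }S}\text{weight}\cdot\varepsilon^{S_{<a}}=\varepsilon^S. \tag{4.3}$$

Indeed, after summing over the closing choices, a term on the left is the product of the selected terms of (4.1), times $\varepsilon_c$ for every point of $S$ that was never started. Summation over the durations, the last choice first, turns each selected term back into $\varepsilon_c$.

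**(b) Local rules.** Each field receives the following independent *inputs*:

- $C$ fair signs $X$;
- a coin of success probability $e_{c,d}$ for every stored number;
- a thinning coin, to be specified in (c).

Field 1 also receives, for every entry of (4.2), a coin of probability $\beta'$ and a sign $Z$ of mean $\beta''$. These $(2C+1)(m+1)$ signs per group form the new task. In the other fields these additional inputs are zero.

The state of the server consists of the counters $n_c$ and the class, duration, remaining time and charging status of the current job. It is written in $O(Cm)$ bits. An *interface* is such a state together with one sign, its parity. The interface 0 stands for "no work" and has parity $+1$. No other interface without work is admitted.

A *record* for field $i$ consists of an upper interface $v_i$, a lower interface $u_i$, a set $S_i$ of classes, the choices made in this field, and an inversion mask $f_i$ of $C$ bits. Unused bits are zero. The record is *legal* if it obeys these rules.

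1. If $v_i=0$ then $S_i\ne\emptyset$.
2. The state in $u_i$ results from that in $v_i$ by the step described in (a). In field 1 the step includes the closing choices, and $u_1=0$.
3. The thinning coin shows success, as does the coin of every factor $e_{c,d}$ or $\beta'$ charged in this field.
4. Let $\pi$ be the product of the parity of $u_i$, the signs $X$ in $S_i$, and the signs $Z$ of the summands $\beta''$ chosen here. If $v_i\ne0$, its parity is $\pi$ and $f_i=0$. If $v_i=0$, then $f_i$ marks the first element of $S_i$ when $\pi=-1$, and $f_i=0$ when $\pi=1$.

The numerical values of the probabilities do not appear in these rules. Legality is therefore decided by one Boolean circuit, of size polynomial in $Cm$, from the record, the inputs and the digits of $i$. Introduce a variable for each gate (Tseitin [11]) and fix the digits of $i$ by unit clauses. This gives a system of at most $G$ clauses in $g\le G$ variables. For given inputs, its solutions correspond one to one to the legal records. The constant $\gamma$ is chosen so that $G^2\le(2Cm)^\gamma$.

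**(c) The instructions.** Lay out $G$ rows of $2A'$ bits in every field. They occupy at most $F/2$ bits. In each row take $g$ fair bits, one column for each variable. This *guess* is *accepted* if the $G$ rows are equal and form a solution which agrees with the inputs.

For given inputs, each legal record is guessed and accepted with probability exactly $\theta=2^{-gG}\ge\delta$. The thinning coin is given the probability $\delta/\theta$. All coin probabilities are then multiples of $2^{-A'}$.

**Algorithm WG** (*Guess and Carry*)

1. Generate the signs $X$, the coins and the guesses.
2. In each field set $\alpha_i\leftarrow1$ if the guess is accepted, and $\alpha_i\leftarrow0$ if not.
3. Compute $y_i=\alpha_i\wedge\big([u_i=0]\vee([u_i=v_{i-1}]\wedge y_{i-1})\big)$ for all $i$.
4. In every field with $y_i=1$ invert the signs $X$ marked by $f_i$. Deliver the result $Y$.

Standard word techniques [9] carry this out in a bounded number of instructions. A subtraction with guard bits compares numbers in all rows, or in all fields, at once. In particular it tests them for zero. A shift and a subtraction spread one bit over its row.

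The coin for variable $t$ is made by a comparison in row $t$. It is spread over that row and checked against column $t$. The signs $X$ and $Z$ are checked against the first row after a constant shift. Equality of the rows is checked by one shift through the row length. Clause $t$ is evaluated in row $t$ by two masks, for its positive and its negative literals, and a zero test. A zero test per field on all violations yields $\alpha_i$.

The brackets in Step 3 need masks, one shift and zero tests. The recursion itself is that of a carry. At the first position of field $i$, let an addition generate a carry if $\alpha_i\wedge[u_i=0]$ holds. Failing that, let it propagate the carry if $\alpha_i\wedge[u_i=v_{i-1}]$ holds, and absorb it otherwise. Let it propagate at all other positions. The carries within field $i$ then equal $y_i$. They are read off as the exclusive-or of the sum and the two summands, and they serve as the mask in Step 4.

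**(d) The distribution.** A *chain* on $[a,b]$ is a sequence of accepted guesses with $u_a=0$, $v_b=0$ and $v_i=u_{i+1}\ne0$ for $a\le i<b$. At most one chain ends in a given field, and signs are inverted only in fields where a chain ends. The output up to field $i$ depends only on the random bits of the fields up to $i$.

Read downwards from $v_b=0$, a chain describes a plan. Conversely, for given inputs, a plan corresponds to exactly one sequence of legal records if all its coins show success, and to none otherwise. Its coins are distinct. Given all $X$ and $Z$, the chain of a specified plan therefore occurs with probability

$$\theta^{\,b-a+1}(\delta/\theta)^{b-a+1}\prod e_{c,d}\prod\beta'. \tag{4.4}$$

This does not depend on $X$ or $Z$, so conditioning on the chain leaves their distribution unchanged. By Rule 4, the output on $[a,b]$ is then that of Lemma 3.1, where $\sigma$ is the product of the chosen signs $Z$. The product of (4.4) and $E\,\sigma$ is the weight of the plan.

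It remains to show $E\,Y^U=\varepsilon^U$, by induction on the highest occupied field $b$ of $U$. Let $\tilde Y$ be $Y$ with the inversion in field $b$ omitted. Then $E\,\tilde Y^U=0$, because the signs $X$ of field $b$ are independent of the lower fields. Hence $E\,Y^U=E(Y^U-\tilde Y^U)$, and only chains ending in $b$ contribute.

A chain on $[a,b]$, and the output it gives there, are independent of the fields below $a$. By induction those fields supply the factor $\varepsilon^{U_{<a}}$. On $[a,b]$ one has $\tilde Y=X$, which contributes zero. By Lemma 3.1, $Y$ contributes only if the set of the plan is the part of $U$ in $[a,b]$, and then it contributes the weight. Thus $E\,Y^U$ is the left side of (4.3) for $S=U$. ∎

The lemma is now applied in pairs. Take a large absolute constant $m_0\ge12$ and put $m_{j+1}=\lfloor2^{m_j/(6\gamma)}\rfloor$, so that $m_{j+1}\ge26m_j^2$. Let

$$A_j=m_j^{3\gamma},\qquad F_0=4A_0^2,\qquad F_{j+1}=2^{m_j+1}F_j.$$

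Consider a task $(F_j,C,A_j)$ with $C\le m_j$ and $F_j\ge4A_j^2$. The lemma with $m=m_j$ and $A'=A_j$ reduces it to a task $(2^{m_j}F_j,C_1,A_j)$ with $C_1\le6m_j^2$. A second application, with $m=1$ and $A'=A_{j+1}$, is permitted because

$$(12m_j^2)^\gamma\le A_j\le A_{j+1},\qquad 4A_{j+1}^2\le4\cdot2^{m_j}\le2^{m_j}F_j.$$

It leads to a task $(F_{j+1},C_2,A_{j+1})$ with $C_2\le26m_j^2\le m_{j+1}$ and $F_{j+1}\ge4A_{j+1}^2$.

Let $J$ be least with $A_J\ge2\log w$. Then $J=O(\log^* w)$. Also $\log F_J=O(m_{J-1})=O((\log w)^{1/3})$. For large $w$ the fields can therefore occupy a multiple of $F_J$ bits between $w/4$ and $w/2$.

**Algorithm WA** (*Iterated Guesses*)

PREPARATIONS. Use Lemma 2.1 to express the mean $1-2p$ by a task $(F_0,1,A_0)$. Determine the $2J$ subsequent tasks and their constants.

1. Solve the last task. For this, generate fair signs and overwrite each of them by $+1$, independently, with probability equal to its required mean.
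2. Apply WG $2J$ times, working back to the first task.
3. Convert to the mean $1-2p$ and deliver.

All means in Step 1 are below $w^{-2}$, so the probability that any sign is overwritten is at most $1/w$. This event is decided first by a single Bernoulli trial, which takes a bounded expected number of instructions. If it occurs, the positions are settled one after another with their conditional probabilities, at expected cost $O(w)$. Step 1 thus has bounded expected cost. Finally, $4F_0$ independent runs, suitably shifted, fill the word. Hence $K_3=O(\log^* w)$.

## 5. Lower Bounds

In this section a branch may be *any* test with at most $2^{w^{1/4}}$ outcomes. This includes variable shifts, the count-ones instruction and look-ups in tables of that size.

Call $p$ *admissible* if it is a non-dyadic rational, or if the following two conditions hold for all large integers $h$ and $T$.

(I) Every multiple of $2^{-h}$ is at distance at least $4^{-h}$ from $p$.

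(II) Every nonzero integer polynomial $Q$ of degree at most $T$, with coefficients at most $2^{T^2}$ in size, satisfies $|Q(p)|\ge2^{-T^5}$.

Almost every $p$ is admissible, by the Borel-Cantelli lemma. For (II), note that there are at most $2^{2T^3}$ such polynomials, and that a violation puts $p$ within $2^{-T^4}$ of a root. Non-dyadic rationals also satisfy (I). From now on $p$ is admissible and $w$ is large.

A program without branches is *separated* if there is a set $W$ of words with two properties. The output of the program lies in $W$ with probability at most $e^{-\sqrt w}$. A word from the target distribution lies outside $W$ with probability at most $e^{-\sqrt w}$.

**Lemma 5.1:** *Let $k\le\log w$, and let all programs of at most $k$ instructions without branches be separated. Then a method whose output has total variation distance $\Delta$ from the target stops within $k$ instructions with probability at most $\Delta+o(1)$.*

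*Proof:* There are at most $2^{kw^{1/4}}$ leaves of depth at most $k$. Deleting the tests on the path to a leaf gives a separated program, with its set $W$. If the method stops at such a leaf, then either the program of that leaf has its output in its own $W$, or the delivered word lies outside one of these sets. The total probability is at most $\Delta+2\cdot2^{kw^{1/4}}e^{-\sqrt w}$. ∎

Separation will follow from Azuma's inequality [3]: a sum of at most $n$ martingale differences, each bounded by 1, is at least $t$ with probability at most $\exp(-t^2/2n)$.

**Lemma 5.2:** *Let $\varphi_1,\ldots,\varphi_n$ be functions of disjoint parts of a word, with $|\varphi_i|\le1$ and target means at least $\eta$. Suppose that for the output of a program they fall into $\chi$ sequences of martingale differences. Then the event $\sum\varphi_i\ge\eta n/2$ for the program, and its complement for the target, both have probability at most*

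$$\chi\exp\big(-\eta^2n/(8\chi^2)\big). \tag{5.1}$$

*Proof:* For the program, one of the $\chi$ sums must reach $\eta n/(2\chi)$. For the target, the terms are independent and Hoeffding's inequality applies. ∎

Consider a program of $k$ instructions without branches, whose last result is delivered. If instruction $j$ is a shift, let it copy position $z+\sigma_j$ to $z$. Otherwise put $\sigma_j=0$. Let $D_j$ be the set of subset sums of $\sigma_{j+1},\ldots,\sigma_k$. Put $D=D_0$ and $H=D-D$, so that $|D|\le2^k$ and $|H|\le3^k$. Bits and carries outside the word are taken to be zero.

Let output bit $x_z$ have probability $q_z$, and put $\varphi_z=\pm(x_z-q_z)$ with the sign of $p-q_z$.

On $M_1$ take $k=\lfloor\frac19\log w\rfloor$. The output bits are independent, and each $q_z$ is a multiple of $2^{-k}$. By (I), Lemma 5.2 applies with $n=w$, $\chi=1$ and $\eta=w^{-2/9}$.

On $M_2$ take $k=\lfloor\log\log w\rfloor-4$. Each output bit depends on at most $2^k$ random bits, so (I) gives $\eta=w^{-1/8}$. Two output bits depend on disjoint random bits unless their distance lies in $H$. A greedy colouring therefore gives $\chi=3^k$ classes of independent bits.

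In both cases (5.1) is below $e^{-\sqrt w}$, and Lemma 5.1 proves the lower bounds for $K_1$ and $K_2$. The bound for $K_3$ follows in the same way from

**Lemma 5.3:** *Every program of $k=\lfloor\frac15\log^* w\rfloor$ instructions of $M_3$ without branches is separated.*

*Proof:* **(a) A gap between the shifts.** For an integer $s\ge8^k$ put

$$R=2^{s^2},\qquad T=R^{3R},\qquad L=2^{T^6},\qquad \Lambda=(k+1)L.$$

Let $s_0=8^k$ and $s_{j+1}=2(k+1)!\,\Lambda(s_j)$. Suppose that each of the intervals $(s_j,2\Lambda(s_j)]$, $0\le j\le k$, contained an element $e_j\in H$. These $k+1$ numbers are combinations of $\sigma_1,\ldots,\sigma_k$ with coefficients $0,\pm1$. By Cramer's rule they satisfy a nontrivial integer relation with coefficients at most $k!$ in size. The highest index $j$ in the relation is positive, and $e_j\le k\cdot k!\cdot2\Lambda(s_{j-1})<s_j$. This is a contradiction. Hence for some $s=s_j$,

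$$H\cap(s,2\Lambda]=\emptyset. \tag{5.2}$$

Each $s_{j+1}$ is at most a fourfold exponential of $s_j$. Therefore $\log^*s_{k+1}\le(4+o(1))k$, and $L\le\log w$.

**(b) Cutting the carries.** A *cut program* is obtained by replacing, in every addition and subtraction, the carry or borrow into each multiple of $L$ by a constant. There are at most $2^{k\lceil w/L\rceil}\le e^{kw/L}$ cut programs. For any values of the random words, one of them has the same output as the given program.

Fix a cut program. Divide the output into $n=\lfloor w/T\rfloor$ windows $I_i=[iT,(i+1)T)$. Let $B_i$ consist of all generated random bits in the positions $[iT+s,(i+1)T)+D$.

For $h\le T$, the first $h$ output bits of $I_i$ are determined by

- the random bits in the positions $[iT,iT+h)+D$, and
- the carries into the positions $iT+D_j$, for each addition or subtraction $j$.

Indeed, induction on $j$ shows that these data determine result $j$ on $[iT,iT+h)+D_j$.

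The listed carries depend only on random bits in $iT+D+[-kL,-1]$. An overlap with $B_i$ would give an element of $H$ in $(s,T+kL]$, which (5.2) excludes. So the bits outside $B_i$ affect the window through at most $k2^k$ carries and $k2^ks$ random bits, which is at most $s^2$ bits in all.

Consequently, given all bits outside $B_i$, the window has one of $R$ distributions $\mu_1,\ldots,\mu_R$, not necessarily distinct. Under each of them, the probability that its first $h$ bits are ones is a multiple of $2^{-sh}$.

**(c) A test for one window.** Put $h_j=R^{3j}$ for $0\le j\le R$. Let $E_j$ be the event that the first $h_j$ bits of the window are ones. The $R+1$ vectors

$$V_j=2^{sh_j}\big(\mu_1(E_j),\ldots,\mu_R(E_j)\big)$$

lie in $\mathbb Z^R$. Let $V_j$ be the first one which lies in the span of its predecessors. Cramer's rule gives a relation $\sum_{l\le j}\lambda_lV_l=0$ whose coefficients are, up to sign, minors of order $j$. Here $\lambda_j\ne0$ is a minor of $V_0,\ldots,V_{j-1}$. For $j=0$ take $\lambda_0=1$.

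The function $\sum_l\lambda_l2^{sh_l}1_{E_l}$ has mean zero under every $\mu_r$. Its target mean is $Q(p)$, where

$$Q(x)=\sum_{l\le j}\lambda_l2^{sh_l}x^{h_l}.$$

Since $|\lambda_l|\le R!\,2^{RsT}$, the absolute values of the coefficients of $Q$ add up to at most $2^{T^2}$.

It is claimed that $|Q(p)|\ge2^{-T^5}$. Under (II) this is immediate. Now let $p$ be rational with reduced denominator $b$, and let $\ell$ be an odd prime divisor of $b$. If $Q(p)=0$, then $j\ge1$ and $\ell^{\,h_j-h_{j-1}}$ divides $\lambda_j$. But

$$0<|\lambda_j|\le R!\,2^{Rsh_{j-1}}\le2^{2R^2h_{j-1}}<\ell^{\,(R^3-1)h_{j-1}}.$$

Hence $Q(p)\ne0$, and $|Q(p)|\ge b^{-T}$ proves the claim.

Division by $\pm2^{T^2}$ yields a function $\varphi_i$ of the window with $|\varphi_i|\le1$. Its target mean is at least $\eta=2^{-2T^5}$. For the cut program its conditional mean, given all bits outside $B_i$, is zero.

**(d) Combining the windows.** An earlier window $I_{i'}$ depends only on random bits in $I_{i'}+D+[-kL,0]$. If these meet $B_i$, there is an $e\in H$ with

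$$e>s,\qquad |e-(i-i')T|\le\Lambda.$$

By (5.2), $e>2\Lambda$.

Group the windows by the value of $\lfloor iT/\Lambda\rfloor$. Such an overlap is then impossible within a group. Between two groups it requires that the difference of their numbers be at distance less than 2 from some $e/\Lambda$. Each group is therefore in conflict with at most $4\cdot3^k$ others, and $\chi=5\cdot3^k$ colours suffice to separate all conflicts.

The earlier windows of the same colour as $I_i$ are determined by the bits outside $B_i$. Thus the $\varphi_i$ of each colour are martingale differences, and Lemma 5.2 applies. Since $\eta^2n/(8\chi^2)\ge2^{-5T^5}w\ge3kw/L$, the bound (5.1) is at most $e^{-2kw/L}$.

Let $W$ consist of the words which satisfy $\sum\varphi_i\ge\eta n/2$ for the tests of *every* cut program. If the output of the given program lies in $W$, then the output of some cut program satisfies its own test. Summation over the cut programs bounds this probability by $e^{-kw/L}\le e^{-\sqrt w}$. The same sum bounds the target probability of the complement of $W$. ∎

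This completes the proof of the Theorem. By Lemma 5.1, the three lower bounds also hold for approximate methods whose total variation error is at most $1/2$.

The bounds concern a single word, and they do not apply to the average cost per word in a large batch. The constants in WA are far too large for present word lengths, and no timings are claimed. It remains open whether multiplication permits a bounded number of instructions, and which irrational $p$, if any, escape the lower bounds.
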